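# RecMax Revisited: One Reduction for Two Recommenders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RECMAX asks which k users of a Recommender System (RS) should endorse a new product so that it is recommended to as many other users as possible. Goyal and Lakshmanan showed that, unless P=NP, it cannot be approximated within a factor of $1/|V|^{1-\epsilon}$ for any fixed $\epsilon>0$, where $V$ is the set of users. Their result covers User-based filtering with Pearson correlation and Item-based filtering with adjusted cosine, with rating thresholds given as input. Its proof uses an intermediate graph problem and a separate construction for each method. We give a shorter proof in the same model. A single instance, with ratings and thresholds in $\{1,2\}$, has optimum equal to the independence number of a given graph under both methods. This holds for every neighborhood size $d\ge2$. As in the original proof, the one outside ingredient is the inapproximability of Maximum Independent Set. For the Item-based method with unrestricted neighborhoods we also remove that ingredient, and rule out every positive approximation factor.

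**Categories and Subject Descriptors** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems
**General Terms:** Algorithms, Theory.
**Keywords:** Recommender Systems, Collaborative Filtering, Seed Set Selection, Inapproximability.

## 1. INTRODUCTION

Collaborative filtering predicts what a user will like from ratings already in the system. A company launching a product can exploit this by giving samples to a few *seed* users, whose high ratings lead the RS to recommend the product to others. Goyal and Lakshmanan [2] named the problem of choosing the best seeds RECMAX. Their main theoretical result is that it is NP-hard, even to approximate within $1/|V|^{1-\epsilon}$, for both User-based and Item-based methods.

Their proof arranges that a user receives the recommendation only when a whole group of other users is seeded. This takes some calibration, since each user's threshold must lie just below the prediction that the full group would produce, and that prediction differs between the two methods. Can we avoid the calibration?

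We can, by using the fact that a seed may also *block* a recommendation. We give each target user one supporter and some opponents, so that a single seeded opponent cancels the supporter. Only the sign of the prediction then matters, and the recommendations obtained form an independent set. Our contributions are as follows.

- We prove both hardness theorems of [2], in the model of that paper (§3), by one direct reduction from Maximum Independent Set (MIS) that preserves the optimum exactly (Theorem 1, §5).
- The proof works for every neighborhood size $d\ge2$, including constants such as the $d=25$ of the experiments in [2]. The original reductions need $d$ to be at least the maximum degree of the input graph.
- For the Item-based method with unrestricted neighborhoods, a separate short argument shows that it is NP-hard to decide whether even one recommendation can be obtained (Theorem 2, §5). It uses only the NP-hardness of Vertex Cover.

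We discuss earlier work in §2 and fix the model in §3. An example in §4 shows the idea, §5 contains the proofs, and §6 concludes.

## 2. RELATED WORK

**Hardness of RECMAX:** The closest work, and the only earlier proof we know of, is [2]. It reduces MIS to a Maximum Encirclement Problem by trying every budget, and then reduces that problem to RECMAX twice. We borrow three of its devices: items that stand for edges, low ratings that hold down a user's average, and similarities of $\pm1$ arising from a single co-rating. Our proof of Theorem 1 differs in that: a) it has no intermediate problem and no search over budgets; b) one instance and one case analysis serve both methods; c) it has no dummy users who rate the new item in advance; d) it never computes an average rating, and its thresholds depend on neither degrees nor similarities.

**Reductions from Independent Set:** Encoding a node $v$ by a constraint with weight $+1$ on $v$ and $-1$ on each neighbor is an old idea. We recall it from the work of Amaldi and Kann [1] on maximum feasible subsystems. He and Kempe [4] reduce MIS to a seed selection problem using two copies of each node, as we do. We use no result of either paper. What we add is a rating matrix on which both prediction rules evaluate these constraints. Theorem 2 adapts the Item-based construction of [2], together with the familiar device of making all the reward depend on a complete cover, as in Kempe et al. [6].

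## 3. BACKGROUND AND PROBLEM STUDIED

Let $R(u,i)$ be the rating of item $i$ by user $u$, and $\bar R_u$ the average of $u$'s ratings. Let $\rho$ be the new item. The User-based method predicts

$$\hat R(v,\rho)=\frac{\sum_{u\in N} w(u,v)\,R(u,\rho)}{\sum_{u\in N}|w(u,v)|},\tag{1}$$

where $N$ is a neighborhood of users who rated $\rho$. The weights are Pearson correlations, with sums over the items rated by both users:

$$w(u,v)=\frac{\sum_i (R(u,i)-\bar R_u)(R(v,i)-\bar R_v)}{\sqrt{\sum_i (R(u,i)-\bar R_u)^2}\,\sqrt{\sum_i (R(v,i)-\bar R_v)^2}}.\tag{2}$$

The Item-based method predicts

$$\hat R(v,\rho)=\frac{\sum_{i\in N} w(i,\rho)\,R(v,i)}{\sum_{i\in N}|w(i,\rho)|},\tag{3}$$

where $N$ is a neighborhood of items rated by $v$. The weights are adjusted cosines, with sums over the users who rated both items:

$$w(i,\rho)=\frac{\sum_u (R(u,i)-\bar R_u)(R(u,\rho)-\bar R_u)}{\sqrt{\sum_u (R(u,i)-\bar R_u)^2}\,\sqrt{\sum_u (R(u,\rho)-\bar R_u)^2}}.\tag{4}$$

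As in the proofs of [2], one co-rating suffices to define a similarity, negative similarities are allowed, and pairs with no co-rating are not neighbors. Call the users (in Eq. 1) or items (in Eq. 3) that are eligible for $N$ the *candidates* of $v$. Then $N$ consists of the $d$ nearest candidates, or of all candidates if there are fewer than $d$. The case $d=\infty$ is called *unrestricted*. Our proofs do not depend on how candidates are ranked or how ties are broken. A user with no candidates is not recommended $\rho$.

**Problem Studied.** Each user $v\in V$ has a threshold $\theta_v$. After the users of a seed set $S$ have rated $\rho$, a user $v\notin S$ is *hit* if $\hat R(v,\rho)>\theta_v$. The *hit score* $f(S)$ is the number of users hit.

PROBLEM 1 (RECMAX [2]). Given the ratings, the thresholds and a budget $k$, find $S\subseteq V$ with $|S|=k$ that maximizes $f(S)$.

An algorithm approximates within a factor $\beta$ if it runs in polynomial time and always returns a solution worth at least $\beta$ times the optimum. In all our instances the ratings are 1 or 2, the item $\rho$ has no prior ratings, and every seed rates it 2. By Eq. 1 and 3, no prediction exceeds 2, so *a user with threshold 2 is never hit*.

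We use two published results.

- MIS and Vertex Cover are NP-hard (Karp [5]).
- For every fixed $\epsilon>0$, MIS on $n$-node graphs cannot be approximated within $1/n^{1-\epsilon}$ unless P=NP (Zuckerman [7], stated there for cliques, which is equivalent by complementing the graph).

The second is the statement on which [2] also relies. It is attributed there to Håstad [3], who proved it under the assumption NP≠ZPP.

## 4. CAN SEEDING HURT?

It can. In the system below, each user has also given rating 1 to an item that nobody else rated, so every average lies strictly between 1 and 2.

| | $i_{aa}$ | $i_{ba}$ | $i_{ab}$ | $i_{bb}$ |
|---|---|---|---|---|
| $s_a$ | 2 | | 1 | |
| $s_b$ | | 1 | | 2 |
| $t_a$ | 2 | 2 | | |
| $t_b$ | | | 2 | 2 |

User $t_a$ agrees with $s_a$ and disagrees with $s_b$. If only $s_a$ is seeded, both methods predict rating 2 for $t_a$. If $s_b$ is seeded as well, both predict $(2-2)/2=0$. The same holds for $t_b$ with the roles exchanged. With thresholds of 1, either $t_a$ or $t_b$ can be hit, but not both. The system thus behaves like a graph with the single edge $ab$. We now build such a system for an arbitrary graph.

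## 5. COMPLEXITY OF RECMAX

Let $G=(X,E)$ be a graph with $n$ nodes and independence number $\alpha(G)$. Write $\Gamma[v]$ for the set consisting of $v$ and the nodes adjacent to it. We define a RECMAX instance $\mathcal J$, computable in polynomial time.

- Each node $v$ gives two users: $s_v$ with threshold 2, and $t_v$ with threshold 1. The budget is $k=n$.
- Each ordered pair $(u,v)$ with $u\in\Gamma[v]$ gives an item $i_{uv}$, rated only by $s_u$ and $t_v$. User $t_v$ rates it 2. User $s_u$ rates it 2 if $u=v$, and 1 otherwise.
- Each user gives rating 1 to a private item that nobody else rates.

LEMMA 1. *Let $2\le d\le\infty$ and let $S$ be any seed set in $\mathcal J$. Under either method, a user $t_v\notin S$ is hit if and only if $s_v\in S$ and $s_u\notin S$ for every $u$ adjacent to $v$.*

PROOF. Every user has given both a 1 and a 2, so every average is strictly between 1 and 2, whether or not $\rho$ is counted. Hence a rating of 2 has positive deviation from the average, and a rating of 1 has negative deviation. When the sums in Eq. 2 or 4 have a single term, with deviations $x$ and $y$, the similarity is $xy/|xy|$. This is $+1$ if the two ratings are equal and $-1$ otherwise.

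Let $A=\{u\in\Gamma[v]: s_u\in S\}$. Recall that $t_v$ has not rated $\rho$.

- *User-based.* The candidates of $t_v$ are the users $s_u$ with $u\in A$. Such a user shares only the item $i_{uv}$ with $t_v$, so its weight compares $R(s_u,i_{uv})$ with $R(t_v,i_{uv})=2$. The rating it contributes to Eq. 1 is $R(s_u,\rho)=2$.
- *Item-based.* The candidates of $t_v$ are the items $i_{uv}$ with $u\in A$. Such an item shares only the rater $s_u$ with $\rho$, so its weight compares $R(s_u,i_{uv})$ with $R(s_u,\rho)=2$. The rating it contributes to Eq. 3 is $R(t_v,i_{uv})=2$.

In both methods, then, each $u\in A$ supplies one candidate with rating 2, whose weight is $+1$ if $u=v$ and $-1$ otherwise.

If $A=\emptyset$, there is no candidate and $t_v$ is not hit. If $A=\{v\}$, the prediction is 2 and $t_v$ is hit. Otherwise some candidate has weight $-1$. At most one candidate has weight $+1$, and $d\ge2$, so $N$ contains a candidate of weight $-1$. The prediction is then at most 0, and $t_v$ is not hit. □

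THEOREM 1. *Let $2\le d\le\infty$. Under User-based filtering (Eq. 1 and 2), and also under Item-based filtering (Eq. 3 and 4), RECMAX is NP-hard. Unless P=NP, it cannot be approximated within a factor of $1/|V|^{1-\epsilon}$ for any fixed $\epsilon>0$.*

PROOF. Let $S$ be a seed set in $\mathcal J$. No user $s_v$ is hit, since its threshold is 2. If distinct users $t_u$ and $t_v$ are both hit, Lemma 1 gives first that $s_u\in S$, and then that $u$ is not adjacent to $v$. So $\{v: t_v\text{ is hit}\}$ is an independent set of size $f(S)$, and it can be computed from $S$ in polynomial time.

Conversely, let $I$ be an independent set. The seed set
$$S=\{s_v: v\in I\}\cup\{t_v: v\notin I\}$$
has exactly $n$ members, and by Lemma 1 it hits $t_v$ for every $v\in I$. The optimum of $\mathcal J$ is therefore $\alpha(G)$, which proves NP-hardness.

For the second claim we may assume $\epsilon<1$. Since $|V|=2n$, an approximation within $1/|V|^{1-\epsilon}$ yields an independent set of size at least $\alpha(G)/(2n)^{1-\epsilon}$. This is at least $\alpha(G)/n^{1-\epsilon/2}$ when $n\ge2^{2/\epsilon}$, and smaller graphs can be solved exhaustively. By [7], P=NP. □

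This completes the proof of both hardness theorems of [2]. The next result is independent of it. It shows that the Item-based theorem, in the unrestricted setting in which [2] proves it, needs no prior inapproximability result.

THEOREM 2. *Under Item-based filtering (Eq. 3 and 4) with $d=\infty$, it is NP-hard to decide whether some seed set of size $k$ has $f(S)>0$. Unless P=NP, RECMAX in this setting cannot be approximated within any positive factor, even one that depends on the instance.*

PROOF. Take a Vertex Cover instance $G=(X,E)$ with $m\ge1$ edges and budget $1\le k\le|X|$, and keep the budget. The users are the nodes of $G$ and one more user $t$. There is an item $i_e$ for each edge $e$, and a further item $j$.

- Each node rates $j$ and the items of its incident edges 2, and rates a private item 1. Its threshold is 2.
- User $t$ rates every $i_e$ with 2 and rates $j$ with 1. Its threshold is $2-1/m$.

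Only $t$ can be hit, and only if $S\subseteq X$. Suppose such an $S$ covers $c$ edges. The candidates of $t$ are $j$ and the items of those $c$ edges. A seed that rated a candidate gave both it and $\rho$ the rating 2, which is above the seed's average. The two vectors of deviations in Eq. 4 are thus equal and nonzero, so every candidate has weight 1. Hence
$$\hat R(t,\rho)=\frac{2c+1}{c+1}=2-\frac1{c+1},$$
which exceeds $2-1/m$ exactly when $c=m$. The optimum is 1 if $G$ has a vertex cover of size $k$, and 0 otherwise. An approximation within any positive factor would tell these cases apart. □

**Discussion.** In $\mathcal J$, each candidate corresponds to one path in the graph of ratings, from the target through an item and a seed to $\rho$. The User-based method takes its weight from the first two ratings on this path and its value from the third. The Item-based method takes its value from the first and its weight from the last two. We made the first and third ratings equal, so the two methods agree. This symmetry is why one construction is enough.

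## 6. CONCLUSIONS AND FUTURE WORK

We reproved the hardness theorems of Goyal and Lakshmanan with a single reduction that preserves the optimum and works for every neighborhood size $d\ge2$. For Item-based filtering with unrestricted neighborhoods, we obtained a stronger conclusion from Vertex Cover alone.

Several questions remain. First, the User-based approximation bound still rests on the inapproximability of MIS, as it does in [2], and we do not know an elementary substitute. Second, like the reductions of [2], our proofs do not treat $d=1$ or systems that demand several co-ratings before using a similarity. Finally, it would be interesting to find an equally short reduction for matrix factorization.

## 7. REFERENCES

[1] E. Amaldi and V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, 147(1–2):181–210, 1995.

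[2] A. Goyal and L. V. S. Lakshmanan. RecMax: Exploiting recommender systems for fun and profit. In *KDD*, 2012.

[3] J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 182:105–142, 1999. Preliminary version in *FOCS*, 1996.

[4] X. He and D. Kempe. Stability of influence maximization. arXiv:1501.04579, 2015.

[5] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[6] D. Kempe, J. M. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[7] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3(6):103–128, 2007.
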